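\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
\textbf{Admissible Sequences for Gaussian Matrices via Level Sets}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A symmetric matrix \(Z\) whose entries on and above the diagonal are independent centered Gaussians endows the unit sphere with a pseudometric \(d,\) that of the process \(t^TZt.\) Diaconu showed that some admissible sequence \((\mathcal{A}_h)_{h\geq 0}\) for the sphere satisfies \(\sup_t\sum_h 2^h d(t,\mathcal{A}_h)^2\leq 121{,}931{,}520\cdot C^2,\) where \(C\) is an explicit function of the variances, comparable to \(\E\|Z\|.\) This work gives a short, self-contained proof with the constant \(3072.\) The matrix is not decomposed. Each unit vector is rounded on one level set of its weights, and the level sets are counted by an elementary inequality of Barvinok and Samorodnitsky. A separate final section shows that the same rounded vectors bound the \(\gamma_2\)-functional of the sphere by \(600C.\)
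\end{abstract}

\section{Introduction}

Let \((T,d)\) be a pseudometric space. A sequence \((\mathcal{A}_h)_{h\geq 0}\) of subsets of \(T\) is called admissible if \(|\mathcal{A}_0|=1\) and \(|\mathcal{A}_h|\leq 2^{2^h}\) for \(h\geq 1.\) Such sequences define the functional
\[\gamma_2(T)=\inf_{(\mathcal{A}_h)}\ \sup_{t\in T}\ \sum_{h\geq 0}2^{h/2}\cdot d(t,\mathcal{A}_h).\]
By Talagrand's majorizing measure theorem~\cite{talagrand}, a centered Gaussian process \((X_t)_{t\in T}\) with \(d(x,y)=\|X_x-X_y\|_{L^2}\) has \(\E[\sup_{t\in T}X_t]=\Theta(\gamma_2(T)).\) Good admissible sequences are nonetheless hard to write down, even when the size of the supremum is known.

The process studied here comes from the symmetric matrix
\[Z=(b_{ij}g_{ij})_{1\leq i,j\leq n},\]
where \(b_{ij}=b_{ji}\geq 0,\) \(g_{ij}=g_{ji},\) and \((g_{ij})_{i\leq j}\) are independent standard Gaussians. From now on \(T=\mathbb{S}^{n-1}\) and \(X_x=x^TZx,\) so that for \(x,y\in\mathbb{R}^n,\)
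\begin{equation}\label{dist}
d(x,y)^2=\sum_{i}b_{ii}^2(x_i^2-y_i^2)^2+4\sum_{i<j}b_{ij}^2(x_ix_j-y_iy_j)^2.
\end{equation}
Take a permutation \(\sigma\) for which \(\max_j b_{\sigma(i)j}\) is nonincreasing in \(i,\) and put
\[C=\max\Big(\max_{i}\sqrt{\textstyle\sum_{j}b_{ij}^2},\ \max_{i,j}\big(\sqrt{\log_2(i+1)}\cdot b_{\sigma(i)j}\big)\Big).\]
Van Handel~\cite{vanhandel} proved that the longest row of \(Z\) has expected length \(\Theta(C),\) and Lata\l a et al.~\cite{lvy} that \(\E\|Z\|=\Theta(C).\)

The upper bound on \(\E\|Z\|\) now has several proofs. The one in~\cite{lvy} combines traces with a block decomposition, as does the generalization by Meller~\cite{meller}. Lata\l a and Strzelecka~\cite{ls} avoid traces but keep the blocks. Bednorz et al.~\cite{bmm} proposed a chaining proof, which Dai and Wang~\cite{dw} adapted to tensors. These two works rely on van Handel's contraction principle and uniform convexity estimate~\cite{vanhandel2}, the dual Sudakov inequality, the entropy of ellipsoids, and a localization argument. Together with the majorizing measure theorem, each of these results implies that good admissible sequences exist, with an unspecified constant.

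Diaconu~\cite{diaconu} built a sequence directly from the variances, for the series with squared summands, and obtained the following theorem with the constant \(121{,}931{,}520.\) The purpose of this paper is to give a simpler proof.

\begin{theorem}\label{main}
For every \(n\) and every symmetric array \((b_{ij})\) as above, there is an admissible sequence \((\mathcal{A}_h)_{h\geq 0}\) for \(T=\mathbb{S}^{n-1}\) such that
\[\sup_{t\in T}\sum_{h\geq 0}2^h\cdot d(t,\mathcal{A}_h)^2\leq 3072\cdot C^2.\]
\end{theorem}

The construction in~\cite{diaconu} rearranges the variance matrix, splits it into seven pieces, separates six of them into blocks, samples random stars in an edge-colored graph for each block, and glues the resulting sequences. All these steps serve to decide which entries of \(t\) are approximated at a given scale. Here that decision is a threshold: when \(C=1,\) the \(j^{th}\) entry is kept at scale \(k\) exactly if \(\sum_i b_{ij}^2t_i^2\geq 1/k.\) The approximation error is then controlled by geometric series. The main observation is that only \(e^{O(k)}\) sets of entries arise in this way, however large \(n\) is. Its proof takes a short induction and one exponential moment, and uses no result from chaining or random matrix theory.

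Several ingredients are borrowed, and all are proved again below. The weights \(\sum_i b_{ij}^2t_i^2\) appear in~\cite{vanhandel} and~\cite{diaconu}. Inequality (\ref{weighted}), the rounding of squared entries, and the dyadic summation of the errors come from~\cite{diaconu}. Lemma~\ref{count} is due to Barvinok and Samorodnitsky~\cite{bs}, and Lemma~\ref{maxlem} is a variant of an estimate in Theorem 2.1 of~\cite{vanhandel}. The closest precedent for the counting step is in Lemmas 2.1 and 5.3 of~\cite{bmm}, where such weights are paired with exponential variables and partitioned by means of the chaining lower bound for exponential processes. The inequality from~\cite{bs} takes the place of that theorem.

Section~\ref{level} describes the sequence, states two propositions, and deduces Theorem~\ref{main} from them. Section~\ref{proofs} proves the propositions, which completes the argument. Section~\ref{ext} is not needed for Theorem~\ref{main}: it treats the series without squares, which was left open in the construction of~\cite{diaconu}.

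\section{Level Sets}\label{level}

\subsection*{Normalizing \(Z\)}

If \(C=0,\) then \(d\) vanishes and there is nothing to prove. Otherwise, after scaling and relabeling the coordinates, it can be assumed that \(C=1\) and \(\sigma\) is the identity. Thus, for all \(i,j,\)
\begin{equation}\label{norm}
\sum_{l}b_{il}^2\leq 1,\qquad b_{ij}^2\cdot\log_2(i+1)\leq 1.
\end{equation}

\subsection*{Rounding \(t\)}

For \(t\in T\) and \(k>0,\) define the weights and their level sets by
\[v_j(t)=\sum_i b_{ij}^2t_i^2,\qquad S_k(t)=\{j:\ k\cdot v_j(t)\geq 1\}.\]
The first inequality in (\ref{norm}) gives
\begin{equation}\label{total}
\sum_j v_j(t)\leq 1,\qquad\text{whence}\qquad |S_k(t)|\leq k.
\end{equation}
The approximation of \(t\) at scale \(k\) is the vector \(\pi_k(t)\in\mathbb{R}^n\) with entries
\[\pi_k(t)_j=\begin{cases}\sgn(t_j)\cdot\sqrt{\lfloor kt_j^2\rfloor/k},& j\in S_k(t),\\ 0,& j\notin S_k(t).\end{cases}\]
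In particular, \(\pi_k(t)=0\) when \(k<1.\) The next two propositions say that these vectors are few and accurate.

\begin{proposition}\label{size}
Under (\ref{norm}), \(|\pi_k(T)|\leq 2^{12k}\) for every integer \(k\geq 1.\)
\end{proposition}

\begin{proposition}\label{error}
Under (\ref{norm}), every \(t\in T\) satisfies
\[\sum_{k\in\{2^m:\,m\in\mathbb{Z}\}}k\cdot d(t,\pi_k(t))^2\leq 48.\]
\end{proposition}

\subsection*{An Admissible Sequence}

The rounded vectors need not lie on the sphere. For \(y\in\mathbb{R}^n,\) choose \(p(y)\in T\) minimizing \(d(y,\cdot)\) over \(T,\) which is possible by compactness. Then for \(t\in T,\)
\begin{equation}\label{proj}
d(t,p(y))\leq d(t,y)+d(y,p(y))\leq 2\cdot d(t,y).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}]
Let
\[\mathcal{A}_h=\{p(\pi_{2^{h-4}}(t)):\ t\in T\}\qquad(h\geq 0).\]
For \(h\leq 3,\) this set is \(\{p(0)\}.\) For \(h\geq 4,\) Proposition~\ref{size} gives \(|\mathcal{A}_h|\leq 2^{12\cdot 2^{h-4}}\leq 2^{2^h}.\) Hence the sequence is admissible. By (\ref{proj}) and Proposition~\ref{error},
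\[\sum_{h\geq 0}2^h\cdot d(t,\mathcal{A}_h)^2\leq 4\cdot 16\sum_{h\geq 0}2^{h-4}\cdot d(t,\pi_{2^{h-4}}(t))^2\leq 64\cdot 48=3072.\qedhere\]
\end{proof}

\section{Proofs}\label{proofs}

\subsection{Counting Level Sets}

This subsection proves Proposition~\ref{size}. Write \(x^+=\max(x,0),\) and let \(\xi_1,\dots,\xi_n\) be independent logistic random variables, that is, \(\mathbb{P}(\xi_j>x)=1/(1+e^x)\) for \(x\in\mathbb{R}.\) They have mean zero, and for \(a,b\in\mathbb{R},\)
\begin{equation}\label{logistic}
\E[\max(a,b+\xi_j)]=a+\int_{a-b}^\infty\frac{dx}{1+e^x}=\ln(e^a+e^b).
\end{equation}

\begin{lemma}[Barvinok and Samorodnitsky~\cite{bs}]\label{count}
Every nonempty family \(\mathcal{F}\) of subsets of \(\{1,\dots,n\}\) satisfies
\[\ln|\mathcal{F}|\leq\E\Big[\max_{S\in\mathcal{F}}\sum_{j\in S}\xi_j\Big].\]
\end{lemma}

\begin{proof}
Use induction on \(n,\) both sides being zero for \(n=0.\) Let
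\[\mathcal{F}_0=\{S\in\mathcal{F}:n\notin S\},\qquad\mathcal{F}_1=\{S\setminus\{n\}:n\in S\in\mathcal{F}\}.\]
If one of these families is empty, the claim follows from the induction hypothesis and \(\E[\xi_n]=0.\) Otherwise, condition on \(\xi_n\) and apply the induction hypothesis to each of them. The expected maximum over \(\mathcal{F}\) is then at least
\[\E[\max(\ln|\mathcal{F}_0|,\ \ln|\mathcal{F}_1|+\xi_n)],\]
which equals \(\ln(|\mathcal{F}_0|+|\mathcal{F}_1|)=\ln|\mathcal{F}|\) by (\ref{logistic}).
\end{proof}

\begin{lemma}\label{maxlem}
Under (\ref{norm}), the variables \(Y_i=\sum_j b_{ij}^2\xi_j^+\) satisfy \(\E[\max_i Y_i]\leq 6.\)
\end{lemma}

\begin{proof}
Since \(\mathbb{P}(\xi_j>x)\leq e^{-x},\) for \(0\leq s\leq 1/2\) one has \(\E[e^{s\xi_j^+}]\leq 1/(1-s)\leq 4^s,\) the last step by convexity of \(-\ln(1-s).\) Put \(\lambda_i=\frac12\log_2(i+1)\geq\frac12.\) By (\ref{norm}), \(\lambda_ib_{ij}^2\leq 1/2,\) and therefore
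\[\E[e^{\lambda_iY_i}]\leq\prod_j 4^{\lambda_ib_{ij}^2}\leq 4^{\lambda_i}=i+1.\]
Moreover, \(x^+\leq e^{\lambda_ix}\) for all real \(x,\) and \(e^{-5\lambda_i}\leq 2^{-6\lambda_i}=(i+1)^{-3}.\) It follows that
\[\E[\max_iY_i]\leq 5+\sum_i\E[(Y_i-5)^+]\leq 5+\sum_i\E[e^{\lambda_i(Y_i-5)}]\leq 5+\sum_{i\geq 1}(i+1)^{-2}\leq 6.\qedhere\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{size}]
Since \(kv_j(t)\geq 1\) on \(S_k(t),\) every \(t\in T\) satisfies
\begin{equation}\label{key}
\sum_{j\in S_k(t)}\xi_j\leq k\sum_j v_j(t)\,\xi_j^+=k\sum_i t_i^2\,Y_i\leq k\cdot\max_iY_i.
\end{equation}
Lemmas~\ref{count} and~\ref{maxlem} thus show that the family \(\{S_k(t):t\in T\}\) has at most \(e^{6k}\leq 2^{9k}\) members.

Fix one such member \(S,\) and recall that \(|S|\leq k.\) If \(S_k(t)=S,\) then \(\pi_k(t)\) is determined by \(|S|\) signs and by the nonnegative integers \((\lfloor kt_j^2\rfloor)_{j\in S},\) whose sum is at most \(k.\) This leaves at most \(2^{|S|}\binom{k+|S|}{|S|}\leq 2^{3k}\) possibilities for each \(S,\) and at most \(2^{12k}\) in total.
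\end{proof}

\subsection{Summing the Errors}

\begin{proof}[Proof of Proposition~\ref{error}]
Fix \(t\in T,\) and write \(v_j=v_j(t).\) If \(|y_j|\leq|t_j|\) for all \(j,\) the identity \(t_it_j-y_iy_j=t_i(t_j-y_j)+y_j(t_i-y_i)\) gives
\[(t_it_j-y_iy_j)^2\leq 2t_i^2(t_j-y_j)^2+2t_j^2(t_i-y_i)^2.\]
By (\ref{dist}) and the symmetry of \((b_{ij}),\)
\begin{equation}\label{weighted}
d(t,y)^2\leq 2\sum_{i,j}b_{ij}^2(t_it_j-y_iy_j)^2\leq 8\sum_j v_j(t_j-y_j)^2.
\end{equation}
This applies to \(y=\pi_k(t).\) Consider the contribution of one index \(j\) as \(k\) runs over the integer powers of \(2.\) It is zero unless \(v_j\) and \(t_j\) are both nonzero, so assume that they are.

The scales at which the entry is discarded contribute
\[\sum_{k:\,kv_j<1}kv_j\cdot t_j^2\leq 2t_j^2.\]
For the other scales, note that \(0\leq\sqrt{a}-\sqrt{\lfloor a\rfloor}\leq\min(\sqrt a,1/\sqrt a)\) for \(a>0.\) With \(a=kt_j^2,\) these scales contribute
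\[\sum_{k:\,kv_j\geq 1}v_j\Big(\sqrt{kt_j^2}-\sqrt{\lfloor kt_j^2\rfloor}\Big)^2\leq v_j\sum_k\min\Big(kt_j^2,\frac{1}{kt_j^2}\Big)\leq 4v_j,\]
because the last sum consists of two geometric series with ratio \(1/2\) and terms at most \(1.\) By (\ref{weighted}) and (\ref{total}), the series in the proposition is at most \(8\sum_j(2t_j^2+4v_j)\leq 48.\)
\end{proof}

Theorem~\ref{main} is now proved.

\section{An Extension}\label{ext}

The last section of~\cite{diaconu} explains that its rounding gives no uniform bound once the squares are removed from the series. The remedy is to let the step \(h\) at which \(\pi_k(t)\) enters the sequence depend on \(t\) as well as on \(k.\) The order of the next bound is known from~\cite{lvy} and~\cite{talagrand}; what is added here is a direct construction with an explicit constant.

\begin{theorem}\label{full}
In the setting of Theorem~\ref{main}, \(\gamma_2(\mathbb{S}^{n-1})\leq 600\cdot C.\)
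\end{theorem}

Assume (\ref{norm}) again. The argument follows the usual pattern of telescoping a functional along nested partitions~\cite{talagrand}, with growth supplied by a weighted form of Lemma~\ref{count}. Let \(w_j(t)\) be the largest integer power of \(2\) not exceeding \(v_j(t),\) with \(w_j(t)=0\) if \(v_j(t)=0.\) For nonempty \(A\subset T,\) set
\[F(A)=\E\Big[\sup_{t\in A}\sum_j w_j(t)\,\xi_j\Big].\]
Then \(0\leq F(A)\leq 6,\) since the \(\xi_j\) are centered and, as in (\ref{key}), the supremum is at most \(\max_iY_i.\)

\begin{lemma}\label{growth}
Let \(k\) be a power of \(2,\) and partition \(A\subset T\) into nonempty classes \(A_1,\dots,A_r\) according to the value of \(S_k(t).\) Then \(\sum_{s}e^{2kF(A_s)}\leq e^{2kF(A)}.\)
\end{lemma}

\begin{proof}
The partition can be formed one coordinate at a time. It therefore suffices to prove the inequality for a split into two nonempty sets \(A_1,A_2\) such that, for some \(j,\) one has \(j\notin S_k(t)\) on \(A_1\) and \(j\in S_k(t)\) on \(A_2.\) With \(\alpha=1/(2k),\) this means \(w_j\leq\alpha\) on \(A_1\) and \(w_j\geq 2\alpha\) on \(A_2.\)

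Let \(f_1,f_2\) be the suprema defining \(F(A_1),F(A_2).\) The variable
\[G=f_2-f_1-\alpha\xi_j=(f_2-2\alpha\xi_j)-(f_1-\alpha\xi_j)\]
is nondecreasing in \(\xi_j\) and has mean \(\Delta=F(A_2)-F(A_1).\) Let \(\chi\) be the indicator of \(\{\Delta+\alpha\xi_j>0\}.\) Both \(\E[G\,|\,\xi_j]\) and \(\chi\) are nondecreasing functions of \(\xi_j,\) so their covariance is nonnegative: \(\E[G\chi]\geq\Delta\cdot\E[\chi].\) Together with (\ref{logistic}), this yields
\[F(A)-F(A_1)=\E[(G+\alpha\xi_j)^+]\geq\E[(G+\alpha\xi_j)\chi]\geq\E[(\Delta+\alpha\xi_j)^+]=\alpha\ln(1+e^{\Delta/\alpha}).\]
Dividing by \(\alpha\) and exponentiating gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{full}]
Define nested partitions of \(T\) by \(P_{-1}(t)=T\) and
\[P_m(t)=\{u\in P_{m-1}(t):S_{2^m}(u)=S_{2^m}(t)\}\qquad(m\geq 0).\]
Put \(c_m(t)=2^{m+1}\big(F(P_{m-1}(t))-F(P_m(t))\big)\geq 0,\) and assign to \(\pi_{2^m}(t)\) the cost
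\[K_m(t)=\sum_{0\leq l\leq m}(1+c_l(t))+\sum_{j\in S_{2^m}(t)}\big(1+2\cdot 2^{m/2}|t_j|\big).\]

\(1.\) \emph{The costs are summable.} Telescoping gives \(\sum_l 2^{-l}c_l(t)\leq 2F(T)\leq 12.\) Summing geometric series, and then using (\ref{total}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{costs}
\sum_{m\geq 0}2^{-m}K_m(t)\leq 2\cdot(2+12)+\sum_j\Big(2v_j(t)+7\sqrt{v_j(t)}\,|t_j|\Big)\leq 37.
\end{equation}

\(2.\) \emph{At most \(e^R\) distinct vectors \(\pi_{2^m}(t)\) have \(K_m(t)\leq R.\)} Such a vector is determined by the number \(m,\) the cell \(P_m(t),\) and the integers \(z_j=\sgn(t_j)\lfloor 2^mt_j^2\rfloor\) for \(j\in S_{2^m}(t).\) Give these data the mass
\[e^{-(m+1)}\cdot e^{-(c_0(t)+\dots+c_m(t))}\cdot\prod_{j\in S_{2^m}(t)}e^{-1-2\sqrt{|z_j|}}\ \geq\ e^{-K_m(t)}.\]
The first factor sums to at most \(1\) over \(m\geq 0.\) The second is constant on each cell of level \(m,\) and sums to at most \(1\) over these cells by Lemma~\ref{growth} and induction on \(m.\) The third sums to at most \(1\) over the integers \(z_j,\) because
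\[\sum_{z\in\mathbb{Z}}e^{-2\sqrt{|z|}}\leq 1+2\int_0^\infty e^{-2\sqrt x}\,dx=2<e.\]
The total mass is thus at most \(1,\) which proves the claim.

\(3.\) \emph{The sequence.} Let
\[\mathcal{B}_h=\{0\}\cup\{\pi_{2^m}(t):\ t\in T,\ m\geq 0,\ K_m(t)\leq 2^{h-1}\}.\]
Since all costs are at least \(1,\) \(\mathcal{B}_0=\{0\}.\) For \(h\geq 1,\) \(|\mathcal{B}_h|\leq 1+e^{2^{h-1}}\leq 2^{2^h}.\) Hence \((p(\mathcal{B}_h))_{h\geq 0}\) is admissible for \(T.\)

Fix \(t\in T.\) To each \(h,\) associate the least \(m\geq 0\) with \(K_m(t)>2^{h-1},\) which exists because \(K_m(t)\geq m+1.\) Then \(\pi_{2^{m-1}}(t)\in\mathcal{B}_h\) (for \(m=0,\) this vector is zero). The indices \(h\) associated with a given \(m\) satisfy \(2^h<2K_m(t),\) so the sum of \(2^{h/2}\) over them is at most \(5\sqrt{K_m(t)}.\) By (\ref{proj}), the Cauchy--Schwarz inequality, (\ref{costs}), and Proposition~\ref{error},
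\begin{align*}
\sum_{h\geq 0}2^{h/2}\cdot d(t,p(\mathcal{B}_h))&\leq 10\sum_{m\geq 0}\sqrt{K_m(t)}\cdot d(t,\pi_{2^{m-1}}(t))\\
&\leq 10\Big(\sum_{m\geq 0}2^{-m}K_m(t)\Big)^{1/2}\Big(\sum_{m\geq 0}2^m\cdot d(t,\pi_{2^{m-1}}(t))^2\Big)^{1/2}\\
&\leq 10\sqrt{37\cdot 96}<600.\qedhere
\end{align*}
\end{proof}

\end{document}
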